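\documentclass[reqno,11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,geometry,parskip}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\bm{M}}
\renewcommand{\H}{\bm{H}}
\renewcommand{\L}{\mathcal{L}}
\newcommand{\h}{\bm{h}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\ones}{\bm{1}}
\newcommand{\e}{\bm{e}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\pos}{\R_+^{\M}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spr}{SpR}
\DeclareMathOperator{\Ge}{Ge}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\tp}{tp}

\begin{document}

\title[Short proofs of exponential estimates]{Short Proofs of Exponential Estimates for Multitype Poisson Branching Processes}
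\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{60J80, 60E15, 60G55}
\keywords{Bienaym\'e-Galton-Watson tree, Poisson cluster, Exponential moments, Supersolution}

\begin{abstract}
We give a short, self-contained proof of Leblanc's theorem on the exponential moments of a Poisson Bienaym\'e-Galton-Watson tree with finitely many types and nonnegative type weights. The hypotheses and constants are unchanged. The quantitative bounds, which concern subcritical trees and small weights, come from one observation: the vector claimed as an upper bound is itself a supersolution of the branching equation. We also shorten the proofs of the two companion theorems, on tails of Poisson clusters and on the domain of the Laplace transform, and we correct one assertion of the latter.
\end{abstract}

\maketitle

\section{Introduction}

In a multitype Poisson Bienaym\'e-Galton-Watson (BGW) tree, the law of the population is determined by the matrix $\H$ of mean offspring numbers. Such trees describe the genealogy of the clusters of a Hawkes process \citep{HO}, so their exponential moments lead to concentration inequalities for these processes. If an individual of type $i$ carries a weight $u_i\geq0$, the log-Laplace transform $\L(u)$ of the total weight solves the classical equation
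\[x=u+\H(e^x-\ones).\]
The main theorem of \citet[Theorem 3.1]{L25} identifies which solution $\L(u)$ is, and bounds it type by type. In particular, if $\|\H^n\|\leq Kr^n$ for all $n\geq1$, with $0<r<1$, and if $u$ is below an explicit threshold, then
\begin{equation}\label{intro}
\L(u)\preceq\Big(\Id-\frac{1+r}{2r}\H\Big)^{-1}u.
\end{equation}

The original proof of \eqref{intro} has two stages. The first is a bound that is uniform over types, imported from \citet[Lemma 3.2; Lemma 2 of the arXiv version]{L24}. There, the increments of the Picard iteration satisfy a nonlinear recursive inequality involving all earlier increments. This inequality is unfolded and then closed by a strong induction with two adjustable constants. The second stage, Proposition 3.11 of \citet{L25}, estimates the increments again, sums them and inserts the uniform bound.

Neither stage is needed. It is enough to check that the right-hand side $x$ of \eqref{intro} is a \emph{supersolution}, meaning that $u+\H(e^x-\ones)\preceq x$. This takes one geometric series and the inequality $e^t-1\leq te^t$.

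Comparison with supersolutions is an old idea. It underlies the description of the extinction probability as a least fixed point \citep{Harris}, and its abstract form is due to Knaster and \citet{Tarski}. For generating functions of trees it corresponds to the criterion of \citet{KP}; see \citet{Faris} and \citet[Section 2.5]{Jansen}. The closest work that we know is \citet[Theorem 5.1]{HS}, where a short resolvent argument shows that the unweighted total progeny of a spectrally subcritical Poisson tree, with a bounded kernel on a general type space, is exponentially integrable. We therefore claim neither comparison nor the use of a resolvent as new. Our point is that the resolvent applied to the weight $u$ itself gives finiteness, the type-specific bound and the uniform bound in a single step, with Leblanc's constants.

\textbf{Exponential bounds.}
Theorem \ref{main} is the whole of Theorem 3.1 of \citet{L25}. Its proof estimates no increments and uses no a priori bound on $\L(u)$. The application to Hawkes processes in that paper rests on the statement of this theorem, so it carries over unchanged and is not repeated here.

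\textbf{Tails of clusters.}
Theorem \ref{tails} recovers Theorem 4.3 of \citet{L25} without its appendix on convolutions. For polynomially decaying interactions, under the same subcriticality assumption on $\H\diag(e^{\L(u)})$, a union bound also removes the loss in the exponent.

\textbf{Domain of the Laplace transform.}
Theorem \ref{domain} recovers six of the seven points of Theorem 5.6 of \citet{L25}. The remaining point fails as stated for some reducible matrices. We give a counterexample and prove a corrected version.

Section \ref{s2} fixes the setting. Section \ref{s3} contains the main theorem and its complete proof. Sections \ref{s4} and \ref{s5} treat the two companion results and are not needed for Section \ref{s3}.

\section{Settings}\label{s2}

\subsection{Multitype Poisson BGW trees}

Let $\M=\{1,\dots,M\}$ and let $\H=(H_{ij})_{i,j\in\M}$ have finite nonnegative entries. The tree $\T^m$ starts from a root of type $m$, which forms generation $0$. An individual of type $i$ has a Poisson number, with mean $H_{ij}$, of children of type $j$, and all these numbers are independent. Write $\tp(a)$ for the type of $a$. Given $u\in\pos$, the \emph{weight} of a set of individuals is the sum of $u_{\tp(a)}$ over that set, and $\L(u)\in[0,\infty]^{\M}$ is defined by
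\[\L(u)_m=\log\E\Big[\exp\Big(\sum_{a\in\T^m}u_{\tp(a)}\Big)\Big].\]
By its definition, $\L$ is nondecreasing in $u$.

\subsection{Notation}

The orders $\preceq$ and $\prec$, minima and exponentials are taken entrywise. We compute in $[0,\infty]$ with $0\cdot\infty=0$. The all-ones vector is $\ones$, the canonical basis is $(\e_m)$, and $\ind$ denotes an indicator. We write $|\cdot|_\infty$ for the supremum norm and $\|\cdot\|$ for the associated operator norm.

The spectral radius $\spr(V)=\lim_n\|V^n\|^{1/n}$ is only used for matrices with finite entries. If $V\succeq0$ and $\spr(V)<1$, then $(\Id-V)^{-1}=\sum_{n\geq0}V^n\succeq0$. For $r>0$ and $0\leq K<\infty$, we write $V\in\Ge(r,K)$ when $\|V^n\|\leq Kr^n$ for all $n\geq1$. (The value $r=0$ would force $V=0$.) Thus $\spr(V)<1$ exactly when $V\in\Ge(r,K)$ for some $r<1$ and some $K$.

Finally, set
\[\psi_u(x)=u+\H(e^x-\ones),\qquad x\in[0,\infty]^{\M}.\]
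This map is nondecreasing and continuous on $[0,\infty]^{\M}$. We call $x$ a \emph{supersolution for $u$} if $\psi_u(x)\preceq x$.

\section{Exponential estimates for Poisson BGW trees}\label{s3}

\subsection{Type-specific estimates}

\begin{theorem}[{\citealp[Theorem 3.1]{L25}}]\label{main}
Let $u,v\in\pos$.
\begin{enumerate}
\item The vector $\L(u)$ is finite if and only if $x=u+\H(e^x-\ones)$ has a solution in $\pos$.
\item In that case, $\L(u)$ is the least such solution.
\item For $0\leq s\leq1$,
\[\L(u)+\L(v)\preceq\L(u+v),\qquad \L(su+(1-s)v)\preceq s\L(u)+(1-s)\L(v).\]
\item If $\spr\big(\H\diag(e^{\L(u)})\big)<1$, then $\L(u)\preceq\big(\Id-\H\diag(e^{\L(u)})\big)^{-1}u$.
\item Suppose that $\H\in\Ge(r,K)$ with $r<1$, and put
\begin{equation}\label{const}
c=\frac{1+r}{2r},\qquad\kappa=1+\frac{2K}{1-r},\qquad t_0(r,K)=\frac{\log c}{\kappa}.
\end{equation}
If $|u|_\infty\leq t_0(r,K)$, then
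\begin{gather}
\L(u)\preceq\L(|u|_\infty\ones)\preceq\kappa|u|_\infty\ones\preceq(\log c)\ones,\label{unif}\\
\L(u)\preceq(\Id-c\H)^{-1}u.\label{spec}
\end{gather}
\end{enumerate}
\end{theorem}

\subsection{Proof of Theorem \ref{main}}

We first recall the standard comparison principle, with its proof.

\begin{lemma}\label{comp}
We have $\L(u)=\psi_u(\L(u))$, and $\L(u)\preceq x$ for every supersolution $x\in[0,\infty]^{\M}$ for $u$.
\end{lemma}

\begin{proof}
Define $\ell_n$ like $\L(u)$, but counting only the generations less than $n$. Then $\ell_0=0$, and $\ell_n\uparrow\L(u)$ by monotone convergence. Let $X_j$ be the number of children of type $j$ of the root of $\T^m$. The subtrees of the children are independent, so
\[e^{(\ell_{n+1})_m}=e^{u_m}\prod_j\E\big[e^{X_j(\ell_n)_j}\big]=\exp\Big(u_m+\sum_jH_{mj}\big(e^{(\ell_n)_j}-1\big)\Big).\]
Thus $\ell_{n+1}=\psi_u(\ell_n)$, and the first claim follows in the limit. If $x$ is a supersolution and $\ell_n\preceq x$, then $\ell_{n+1}\preceq\psi_u(x)\preceq x$. This gives the second claim.
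\end{proof}

\textbf{(1) and (2).} These follow from the lemma, since a solution is a supersolution.

\textbf{(3).} By convexity of the exponential, $s\L(u)+(1-s)\L(v)$ is a supersolution for $su+(1-s)v$, which gives the second inequality. For the first, let $x=\L(u+v)-\L(v)\succeq0$, with $x_m=\infty$ whenever $\L(u+v)_m=\infty$. As $(e^a-1)+(e^b-1)\leq e^{a+b}-1$ for $a,b\geq0$,
\[\psi_u(x)+\L(v)=\psi_u(x)+\psi_v(\L(v))\preceq\psi_{u+v}(\L(u+v))=x+\L(v).\]
Wherever $x_m$ is finite, $\L(v)_m$ is finite and cancels. Hence $x$ is a supersolution for $u$, and $\L(u)+\L(v)\preceq x+\L(v)=\L(u+v)$.

\textbf{(4).} Let $V=\H\diag(e^{\L(u)})$. The fixed-point equation gives $\L(u)\preceq u+V\ones$, so $\L(u)$ is finite. With $e^t-1\leq te^t$, it also gives $(\Id-V)\L(u)\preceq u$. Multiply by $(\Id-V)^{-1}\succeq0$.

\textbf{(5).} Since $cr=(1+r)/2<1$,
\begin{equation}\label{geom}
\sum_{n\geq0}\|(c\H)^n\|\leq1+\frac{K}{1-cr}=\kappa.
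\end{equation}
So $x=\sum_{n\geq0}(c\H)^nu=(\Id-c\H)^{-1}u$ satisfies $0\preceq x\preceq\kappa|u|_\infty\ones\preceq(\log c)\ones$. For $0\leq t\leq\log c$ we have $e^t-1\leq te^t\leq ct$, and therefore
\[\psi_u(x)\preceq u+c\H x=x.\]
The lemma gives $\L(u)\preceq x\preceq\kappa|u|_\infty\ones$. This proves \eqref{spec} and, applied to $|u|_\infty\ones$ in place of $u$, it proves \eqref{unif}. \qed

\begin{remark}
The last argument gives more at no cost. Let $b>0$ and $c_b=(e^b-1)/b$, so that $e^t-1\leq c_bt$ on $[0,b]$. If $x=\sum_{n\geq0}(c_b\H)^nu$ satisfies $x\preceq b\ones$, then $x$ is a supersolution and $\L(u)\preceq x$. For a single type with mean $\alpha\in(0,1)$ and $b=\log(1/\alpha)$, the condition reads $u\leq\log(1/\alpha)-(1-\alpha)$. This number is the maximum of $t-\alpha(e^t-1)$, so by point (1) it is the exact finiteness threshold.
\end{remark}

\section{Tail estimates for inhomogeneous Poisson clusters}\label{s4}

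\subsection{Clusters and their tails}

Let $\h=(h_{ij})$ be a matrix of measurable functions from $\R^2$ to $\R_+$. In this section $H_{ij}=\sup_s\int h_{ij}(s,w)\,dw$, and these numbers are assumed finite. A cluster starts from a root of type $m$ born at time $s$. An individual of type $i$ born at time $s'$ has children of type $j$ at the points of a Poisson process of intensity $h_{ij}(s',w)\,dw$, all these processes being independent. Let $W$ be the weight of the individuals born in $[t,\infty)$, and set $F_u(s,t)_m=\log\E[e^W]$.

The decay of $\h$ is measured by $\mathcal R(d)_{ij}=\sup_s\int_{s+d}^\infty h_{ij}(s,w)\,dw$. Put $D=\diag(e^{\L(u)})$, $P_0(s,t)=\ind_{t\leq s}\Id$ and, for $n\geq1$,
\begin{equation}\label{Pn}
P_n(s,t)=\int_{\R^n}\h(s,s_1)D\,\h(s_1,s_2)D\cdots\h(s_{n-1},s_n)D\;\ind_{t\leq s_n}\,ds_1\cdots ds_n.
\end{equation}
The sum $\sum_{n\geq1}P_n$ is the function denoted by $\mathcal R_{\bm\Psi_u}$ in \citet{L25}.

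\begin{theorem}\label{tails}
For $u\in\pos$ and $s,t\in\R$,
\begin{gather}
F_u(s,t)=u\ind_{t\leq s}+\int\h(s,w)\big(e^{F_u(w,t)}-\ones\big)dw,\label{fp}\\
F_u(s,t)\preceq\min\Big(\L(u),\ \sum_{n\geq0}P_n(s,t)u\Big).\label{lin}
\end{gather}
In points (1) and (2), assume that $\H D\in\Ge(\alpha,K)$ with $\alpha<1$.
\begin{enumerate}
\item Suppose that $\mathcal R(d)\preceq Ae^{-\beta d}\H$ for all $d\geq0$, where $A,\beta>0$. Let $0<\varepsilon<\frac{\beta(1-\alpha)}{1-\alpha+A\alpha}$ and $\theta=1+\frac{A\varepsilon}{\beta-\varepsilon}$. Then, for $d>0$,
\[|F_u(s,s+d)|_\infty\leq\frac{K\alpha\theta}{1-\alpha\theta}\,e^{-\varepsilon d}|u|_\infty.\]
\item Suppose that $\mathcal R(d)\preceq A(1+d)^{-\gamma}\H$ for all $d\geq0$, where $A,\gamma>0$. Then, for $d>0$ and $0\leq\delta<1$,
\[|F_u(s,s+d)|_\infty\leq B_\delta(1+d)^{-\gamma(1-\delta)}|u|_\infty,\]
where $B_0=AK\sum_{n\geq1}n^{1+\gamma}\alpha^n$ and, for $\delta>0$,
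\[B_\delta=\frac{\alpha K}{(1-\alpha)^2}\Big[A\Big(1+\frac{\gamma}{\delta\log(1/\alpha)}\Big)^\gamma+1\Big].\]
\item Suppose that $\spr(\H)<1$, that $\L(u)$ is finite and that $\mathcal R(A)=0$ for some $A>0$. Then there is a finite $C=C(u,\H)$ such that $F_u(s,s+d)\preceq C\H^{\lfloor d/A\rfloor}\L(u)$ for $d\geq0$.
\end{enumerate}
If $\H\in\Ge(r,K)$ with $r<1$ and $|u|_\infty\leq t_0(r,K)$, then $\H D\in\Ge(\frac{1+r}2,K)$, and $C=c^\kappa$ is admissible in (3), with $c$ and $\kappa$ as in \eqref{const}.
\end{theorem}

\begin{remark}
Point (2) is stronger than in \citet{L25}, where $\delta=0$ is excluded and $B_\delta$ has an extra factor $K+1$. The exponential weighting used for (1) and the summation used for (3) are taken from that paper.
\end{remark}

\subsection{Proof of Theorem \ref{tails}}

Fix $t$. For measurable $g:\R\to[0,\infty]^{\M}$, let
\[\Phi g(s)=u\ind_{t\leq s}+\int\h(s,w)(e^{g(w)}-\ones)\,dw.\]
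For a Poisson process $\Pi$ with finite intensity measure $\nu$ and for $f\geq0$, one has $\E\prod_{w\in\Pi}e^{f(w)}=\exp\int(e^f-1)\,d\nu$. Conditioning on the children of the root therefore shows that $\Phi^n0$ is the analogue of $F_u(\cdot,t)$ for the generations less than $n$. As in Lemma \ref{comp}, monotone convergence gives \eqref{fp}, and $\Phi g\preceq g$ implies $F_u(\cdot,t)\preceq g$.

Let $S(s)=\sum_{n\geq0}P_n(s,t)u$ and $g=\min(\L(u),S)$. From $g\preceq\L(u)$ we get $\Phi g\preceq\psi_u(\L(u))=\L(u)$. We also get $e^g-\ones\preceq Dg\preceq DS$, whence
\[\Phi g(s)\preceq u\ind_{t\leq s}+\int\h(s,w)DS(w)\,dw=S(s).\]
So $\Phi g\preceq g$, which proves \eqref{lin}.

For (1) and (2), take $t=s+d$ with $d>0$, so that $P_0(s,t)=0$. In \eqref{Pn}, write $\Delta_k=s_k-s_{k-1}$ with $s_0=s$. The indicator is that of $\Delta_1+\dots+\Delta_n\geq d$. We bound it and then integrate in the order $s_n,\dots,s_1$.

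\textbf{(1).} The indicator is at most $e^{-\varepsilon d}\prod_ke^{\varepsilon\Delta_k}$. For every $s'$,
\[\int\h(s',w)e^{\varepsilon(w-s')}dw\preceq\H+\int_0^\infty\varepsilon e^{\varepsilon y}\mathcal R(y)\,dy\preceq\theta\H.\]
Hence $P_n\preceq e^{-\varepsilon d}(\theta\H D)^n$. The condition on $\varepsilon$ gives $\alpha\theta<1$, and we sum the norms over $n\geq1$.

\textbf{(2).} The indicator is at most $1$, and also at most $\sum_k\ind_{\Delta_k\geq d/n}$. Since $1+d/n\geq(1+d)/n$,
\[\|P_n\|\leq K\alpha^n\min\big(1,\ An^{1+\gamma}(1+d)^{-\gamma}\big).\]
Summing the second bound settles $\delta=0$. For $\delta>0$, put
\[N=1+\frac{\gamma(1-\delta)\log(1+d)}{\log(1/\alpha)}\leq\Big(1+\frac{\gamma}{\delta\log(1/\alpha)}\Big)(1+d)^\delta,\]
so that $\alpha^N=\alpha(1+d)^{-\gamma(1-\delta)}$. Using the second bound for $n\leq N$ and the first for $n>N$,
\[\sum_{n\geq1}\|P_n\|\leq\frac{K\alpha}{(1-\alpha)^2}\frac{AN^\gamma}{(1+d)^\gamma}+\frac{K\alpha^N}{1-\alpha}\leq B_\delta(1+d)^{-\gamma(1-\delta)}.\]

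\textbf{(3).} Define $y_n$ like $\L(u)$, but counting only the generations $n,n+1,\dots$ of the BGW tree. Then $y_0=\L(u)$, and $y_{n+1}=\H(e^{y_n}-\ones)$ by the computation in Lemma \ref{comp}. By dominated convergence, $y_n\downarrow0$. Only $w\leq s+A$ contributes to \eqref{fp}, so an induction starting from \eqref{lin} gives $F_u(s,t)\preceq y_n$ whenever $t-s\geq nA$.

From $y_{n+1}\preceq e^{|y_n|_\infty}\H y_n$ we obtain $y_n\preceq C\H^n\L(u)$ with $C=\exp\sum_{k\geq0}|y_k|_\infty$. To see that $C$ is finite, fix $q>1$ with $q\spr(\H)<1$ and note that $y_{n+1}\preceq q\H y_n$ for all large $n$.

Finally, suppose that $\H\in\Ge(r,K)$ with $r<1$ and $|u|_\infty\leq t_0(r,K)$. By \eqref{unif}, $0\preceq\H D\preceq c\H$, so $\H D\in\Ge(\frac{1+r}2,K)$. Also $y_n\preceq(\log c)\ones$, so $y_n\preceq(c\H)^n\L(u)$, and \eqref{geom} gives $\log C\leq\kappa\log c$. \qed

\section{Domain of the Laplace transform of Poisson BGW trees}\label{s5}

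\subsection{Description of the domain}

Let $E$ be the set of $u\in\pos$ for which $\L(u)$ is finite. Let $\mathring E$ be the set of $u\in E$ such that $tu\in E$ for some $t>1$, and let $\delta E=E\setminus\mathring E$. Write $[0,u]=\{v:0\preceq v\preceq u\}$ and $\rho(x)=\spr(\H\diag(e^x))$. The set of possible ancestor types of $m$ is
\[\mathcal A(m)=\{i\in\M:(\H^n)_{im}>0\text{ for some }n\geq0\}.\]
For $I\subset\M$, let $\H_I=(H_{ij})_{i,j\in I}$.

\begin{theorem}\label{domain}
The set $E$ and the map $\L$ have the following properties.
\begin{enumerate}
\item $E$ is closed and convex, and $[0,u]\subset E$ for every $u\in E$.
\item $\mathring E$ contains some $u\succ0$ if and only if $\spr(\H)<1$. In that case $\mathring E$ and $\delta E$ are the interior and the boundary of $E$ relative to $\pos$.
\item $\varepsilon\e_m\in E$ for some $\varepsilon>0$ if and only if $\spr(\H_{\mathcal A(m)})<1$. Hence $E=\{0\}$ if and only if $\spr(\H_{\mathcal A(m)})\geq1$ for every $m$.
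\item $\L$ is injective on $E$. It is continuous on $\mathring E$ and on $[0,u]$ for each $u\in E$. If $\spr(\H)<1$, it is infinitely differentiable on $\mathring E$.
\item If $u,x\in\pos$ satisfy $x=\psi_u(x)$ and $\rho(x)\leq1$, then $x=\L(u)$.
\item If $\spr(\H)<1$, then
\[\mathring E=\{u\in E:\rho(\L(u))<1\}=\{u\in\pos:\exists x\in\pos,\ x=\psi_u(x),\ \rho(x)<1\}.\]
\item If $\spr(\H)<1$, then
\[\delta E=\{u\in E:\rho(\L(u))=1\}=\{u\in\pos:\exists x\in\pos,\ x=\psi_u(x),\ \rho(x)=1\}.\]
\end{enumerate}
\end{theorem}

\begin{remark}
In \citet[Theorem 5.6]{L25}, point (3) is stated with the descendant types of $m$ in place of $\mathcal A(m)$. That version fails for $\H=\left(\begin{smallmatrix}1&1\\0&0\end{smallmatrix}\right)$ and $m=2$. The submatrix on the descendant types is zero. Yet a finite fixed point for $u=\varepsilon\e_2$ would satisfy $x_1=(e^{x_1}-1)+(e^\varepsilon-1)>x_1$.
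\end{remark}

\begin{remark}
The arguments for (1), (4) and (7), the convexity step in (2) and the use of the tilted matrix follow \citet{L25}. The savings are in (5), which reduces to the usual extinction criterion, and in Lemma \ref{inside}, which avoids differentiating $\L$. The Perron-Frobenius theorem is not used.
\end{remark}

\subsection{Proof of Theorem \ref{domain}}

We use the elementary Collatz-Wielandt bounds, which follow by iteration. For $V\succeq0$ and $\theta\geq0$, if $Vz\preceq\theta z$ for some $z\succ0$, then $\spr(V)\leq\theta$. If $Vz\succeq\theta z$ for some nonzero $z\succeq0$, then $\spr(V)\geq\theta$.

\begin{lemma}\label{inside}
Let $u\in E$. Then $\rho(\L(u))<1$ if and only if $u+\varepsilon\ones\in E$ for some $\varepsilon>0$.
\end{lemma}

\begin{proof}
Let $V=\H\diag(e^{\L(u)})$. For $y\in\pos$, the vector $\L(u)+y$ is a fixed point of $\psi_{u+\varepsilon\ones}$ exactly when
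\[y=\varepsilon\ones+V(e^y-\ones).\]
If $\spr(V)<1$, Theorem \ref{main} applied to $V$ provides such a $y$ for small $\varepsilon$. Conversely, if $u+\varepsilon\ones\in E$, then $y=\L(u+\varepsilon\ones)-\L(u)$ solves this equation. Hence $y\succ0$ and $Vy\preceq y-\varepsilon\ones\preceq(1-\varepsilon/|y|_\infty)y$, so $\spr(V)<1$.
\end{proof}

\textbf{(1).} By convexity and monotonicity of $\L$, only closedness needs proof. Let $u_k\in E$ converge to $u$. Along a subsequence, $\L(u_k)$ converges in $[0,\infty]^{\M}$ to some $x=\psi_u(x)$. Suppose that $I=\{i:x_i=\infty\}$ is nonempty. For each $i\in I$, the equation forces $H_{ij}>0$ for some $j\in I$. Let $\eta$ be the least positive entry of $\H$. Then $\mu_k=\min_{i\in I}\L(u_k)_i$ satisfies $\mu_k\geq\eta(e^{\mu_k}-1)$, which contradicts $\mu_k\to\infty$. So $x$ is finite and $u\in E$.

\textbf{(2).} By (1), $\mathring E$ contains a positive vector exactly when $\varepsilon\ones\in E$ for some $\varepsilon>0$. The first claim is thus Lemma \ref{inside} at $u=0$.

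For any $\H$, convexity lets us choose $w\in E$ whose support contains that of every element of $E$. If $u\in\mathring E$, and $tu\in E$ with $t>1$, then
\begin{equation}\label{push}
u'=u+(1-1/t)w\in E,
\end{equation}
because $u'$ is a convex combination of $tu$ and $w$. When $\spr(\H)<1$ we have $w\succ0$. In that case, by (1), the following are equivalent for $u\in E$: $u\in\mathring E$; $u+\varepsilon\ones\in E$ for some $\varepsilon>0$; $u$ is interior to $E$ relative to $\pos$. Since $E$ is closed, its boundary is $\delta E$.

\textbf{(3).} Let $I=\mathcal A(m)$, and note that $H_{ij}=0$ for $i\notin I$ and $j\in I$. If $\spr(\H_I)<1$, Theorem \ref{main} gives a finite fixed point for the matrix $\H_I$ and the weight $\varepsilon\e_m$, for small $\varepsilon$. Extended by zero, it is a fixed point of $\psi_{\varepsilon\e_m}$.

Conversely, let $x=\L(\varepsilon\e_m)$ be finite. From $x\succeq\varepsilon\e_m+\H x$ we get $x\succeq\varepsilon\H^n\e_m$ for all $n$, so the restriction $x_I$ is positive. With $\theta=\max_{i\in I}x_i/(e^{x_i}-1)<1$, we have $\H_Ix_I\preceq\theta\H_I(e^{x_I}-\ones)\preceq\theta x_I$. Thus $\spr(\H_I)<1$. The criterion for $E=\{0\}$ now follows from (1).

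\textbf{(4).} The identity $u=\L(u)-\H(e^{\L(u)}-\ones)$ gives injectivity. Dominated convergence gives continuity on $[0,u]$ for $u\in E$. For $u\in\mathring E$, the set $[0,u']$ from \eqref{push} is a neighbourhood of $u$ in $E$, so $\L$ is continuous at $u$. If moreover $\spr(\H)<1$, then $u'\succ u$. The Laplace transform of the type counts of each $\T^m$ is then finite on a neighbourhood of $u$ in $\R^{\M}$, and hence smooth there.

\textbf{(5).} Let $V=\H\diag(e^x)$, $y=x-\L(u)\succeq0$ and $z=\ones-e^{-y}$. Subtracting the two fixed-point equations gives $y=Vz$. If $y\neq0$, then $z\neq0$ and $Vz\succeq\theta z$ with $\theta=\min\{y_i/z_i:y_i>0\}>1$. This contradicts $\rho(x)\leq1$.

\textbf{(6) and (7).} In both points, the second equality follows from (5). The first equality of (6) combines Lemma \ref{inside} with the equivalence proved in (2). If $u\in\delta E$, then $tu\in\mathring E$ for $0<t<1$, so $\rho(\L(tu))<1$. Letting $t\uparrow1$ gives $\rho(\L(u))\leq1$, by (4) and continuity of the spectral radius. Thus $\rho(\L(u))\leq1$ throughout $E$, and (7) follows from (6) by taking complements in $E$. \qed

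\end{document}
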